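# Four Body Problems in Evolutionary Game Dynamics: Which Friend-or-Foe Networks Can Be Chaotic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the networks on which replicator dynamics can be chaotic when every edge is a 2x2 zero-sum (foe) or coordination (friend) game, possibly a trivial one. A connected network carries a game with positive topological entropy if and only if it has a foe edge and is neither a star nor a triangle. On the other networks every recurrent trajectory is stationary or periodic. The main step is a construction of horseshoes, for open sets of payoffs, on each of the five four-agent paths with a foe edge. The classification is the same for follow-the-regularized-leader dynamics with smooth, steep, strongly convex regularizers. On three of the five paths, explicit Matching Pennies games are chaotic for every choice of such regularizers.

## 1 Introduction

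The designer of a multi-agent system often knows who cooperates and who competes without knowing the payoffs. When does this information alone guarantee that learning is free of chaos?

Nagarajan, Mohamed and Piliouras (2018) studied this question for three agents with two strategies each, where every pair plays a zero-sum game (z) or a coordination game (c). They analyzed three of the four types of triangle, simulated the fourth, and found no chaos. They suggested that triangles sit at a special place between simple and complex behavior. To test this suggestion one has to understand all other networks. The existing guarantees, such as those of Nagarajan et al. (2020) and Czechowski and Piliouras (2022), cover particular structures and do not locate the boundary.

**Our Results and Techniques.** We locate it exactly (Theorem 10).

> With two strategies per agent, a connected friend-or-foe network carries a chaotic game if and only if it has a foe edge and is neither a star nor a triangle.

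In particular, the triangle is the only connected network that contains both a cycle and a conflict and is never chaotic. The statement allows some edge games to be trivial. For trees, for zero-sum networks, and more generally for the zero-coordination-zero networks of Nagarajan et al. (2018), we obtain an open set of chaotic games whenever there is one at all. The chaos then lies in an attracting four-dimensional face. We also give a network for which no such open set exists.

The minimal chaotic networks are the five four-agent paths with a foe edge. They need two different mechanisms.

On the **(z-z-z)**, **(z-c-z)** and **(c-z-c)** paths, one pair of agents cycles quickly while the other pair cycles slowly. Near the boundary of the state space, the successive amplitudes of the fast pair approximately satisfy a linear recurrence, which we compute and which produces a horseshoe. The argument uses only the fact that agents nearly best respond when their scores are large. Hence no choice of regularizers or learning rates in our class removes this chaos. One example is zero-sum Matching Pennies on a path with stakes 2, 1, 2.

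On the **(z-z-c)** and **(z-c-c)** paths, an agent with one friend and one foe creates a homoclinic loop. A weak link to the fourth agent splits the loop transversally. Here the game depends on the regularizers.

For the converse we give a Lyapunov function for the z-z-c triangle. None of the proofs uses numerical computation.

## 2 Preliminaries

### 2.1 Friend-or-foe games

A *signed graph* $G$ is a simple graph on $n\ge2$ agents with a sign on each edge: $\sigma_{ij}=1$ for friends and $\sigma_{ij}=-1$ for foes. Every agent has strategies $0$ and $1$. A *game on $G$* assigns to each edge payoff matrices with $P^{j,i}=\sigma_{ij}(P^{i,j})^T$. Payoffs add over edges.

Let $x_i$ be the probability that $i$ plays $1$. Her payoff advantage of $1$ over $0$ is $(Ax+c)_i$, where

$$a_{ij}=P^{i,j}_{11}-P^{i,j}_{10}-P^{i,j}_{01}+P^{i,j}_{00},\qquad c_i=\sum_j\big(P^{i,j}_{10}-P^{i,j}_{00}\big).$$

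Thus $a_{ji}=\sigma_{ij}a_{ij}$ on edges, and all other entries of $A$ vanish. On a connected graph every such pair $(A,c)$ comes from a game, so we identify games with these pairs. An edge is *active* if $a_{ij}\ne0$.

*Matching Pennies with stake $s>0$*, in its zero-sum or coordination form, has $P^{i,j}=\pm s\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. It contributes $\pm4s(x_j-\frac12)$ to the advantage of $i$.

We call $G$ *conservative* if there are signs $e_i$ with $\sigma_{ij}=-e_ie_j$ on every edge. These are the zero-coordination-zero graphs of Nagarajan et al. (2018). They include all trees and all graphs with only foe edges. For a game on such a graph, the matrix $(e_ia_{ij})$ is skew-symmetric.

### 2.2 Replicator and regularized dynamics

A *choice map* is a smooth bijection $\phi:\mathbb R\to(0,1)$ with $\phi'>0$. Given one for each agent, we study

$$\dot z=Ax+c,\qquad x_i=\phi_i(z_i).\tag{1}$$

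Replicator dynamics is the case $\phi_i(z)=e^z/(1+e^z)$. Follow-the-regularized-leader with a smooth, steep, strongly convex regularizer $h_i$ is the case $\phi_i=(h_i')^{-1}$. Learning rates can be absorbed into the choice maps.

Since $\dot z$ is bounded, the flow extends continuously to the cube $[0,1]^n$. Each face is invariant. On a face, the agents who still mix obey (1) with a principal submatrix of $A$ and modified constants.

Suppose that $Aq+c=0$ for some $q\in(0,1)^n$. Put $\zeta_i=\phi_i^{-1}(q_i)$ and translate $z$ by $\zeta$. Then

$$\dot z=Af(z),\qquad f_i(s)=\phi_i(\zeta_i+s)-q_i,\qquad F_i(s)=\int_0^s f_i.\tag{2}$$

On a conservative graph, skew-symmetry shows that $\sum_ie_iF_i(z_i)$ is constant along trajectories. For replicator dynamics this is, up to an additive constant, the invariant function in Theorem 4 of Nagarajan et al. (2018).

### 2.3 Dynamical systems theory

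A game is *chaotic* if its flow on the cube has positive topological entropy. By a *horseshoe* we mean a compact invariant set with positive entropy and infinitely many periodic orbits.

A point is *recurrent* if it belongs to its own $\omega$-limit set. Recurrent trajectories of a smooth planar flow are stationary or periodic. If a flow on a compact metric space has this property, then its entropy is zero, by Poincaré recurrence and the variational principle. See Katok and Hasselblatt (1995) for these facts and for Theorem 2.

**Theorem 1 (Stretching along paths;** Papini and Zanolin (2004), Pireddu and Zanolin (2008)**).** *Let $Q$ be a square, and call a path in $Q$ crossing if it joins the bottom side to the top side. Let $K_0,K_1\subset Q$ be disjoint compact sets and let $\psi:K_0\cup K_1\to Q$ be continuous. Suppose that, for each $i$, every crossing path has a subpath in $K_i$ whose image is crossing. Then every two-sided sequence of the sets $K_0,K_1$ is the itinerary of an orbit, and every periodic sequence is the itinerary of a periodic orbit.*

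If $\psi$ is a first return map of a flow, with continuous positive return time, then suspending these orbits gives a horseshoe.

**Theorem 2 (Smale–Birkhoff).** *A smooth flow on a three-dimensional manifold has a horseshoe if the stable and unstable manifolds of a hyperbolic periodic orbit meet transversally along another orbit. This hypothesis persists under $C^1$-small perturbations.*

**Theorem 3 (Fenichel (1979)).** *Consider a smooth family of vector fields on $\mathbb R^4$ with parameter $\eta$. Suppose that at $\eta=0$ two coordinates are constant in time. Let $M_0$ be a compact disc of equilibria that is a graph over these coordinates and consists of hyperbolic saddles in the other two.*

*For small $\eta$ there is a locally invariant, normally hyperbolic disc $M_\eta$ with locally invariant three-dimensional stable and unstable manifolds. These three manifolds are $C^3$ jointly with $\eta$. Each trajectory in the stable (unstable) manifold approaches a trajectory of $M_\eta$ exponentially in forward (backward) time, as long as the latter stays in $M_\eta$.*

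## 3 Global Analysis of Four Player Games

We name a four-agent path by its edge types in order. Up to reversal, the paths with a foe edge are z-z-z, z-c-z, c-z-c, z-z-c and z-c-c.

A path is conservative, and its signs $e_i$ are unique up to a common factor. A *conservative perturbation* of a game on the path is a nearby pair $(A',c')$ with $(e_ia'_{ij})$ skew-symmetric. It may activate the three missing edges, with the types prescribed by the $e_i$.

### 3.1 A horseshoe criterion

Let $m\in\mathbb R^4$ have nonzero entries. Call $y$ *admissible at $Z$* if $y_i=m_i\operatorname{sgn}Z_i$ when $Z_i\ne0$, and $|y_i|\le|m_i|$ when $Z_i=0$. The *limit system* is

$$\dot Z=Jy:=(y_2,\;y_3-y_1,\;y_4-y_2,\;-y_3),\qquad y\text{ admissible at }Z.\tag{3}$$

Its solutions are Lipschitz curves satisfying (3) almost everywhere. The matrix $J$ is skew-symmetric and invertible. Put $H_0(Z)=\sum_im_i|Z_i|$.

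A point $Z$ is *regular* if, whenever $Z_i=0$, the number $(Jy)_i$ has the same nonzero sign for all admissible $y$. At such a point every vanishing coordinate immediately moves to a determined side. A solution consisting of regular points is therefore the only solution with its initial condition.

A *$\theta$-approximation* of (3) is a smooth system $\dot Z=J'(y_i(Z_i))_i$ in which $J'$ is skew-symmetric, $\|J'-J\|\le\theta$, and

$$|y_i(s)|\le|m_i|+\theta\ \text{ for all }s,\qquad |y_i(s)-m_i\operatorname{sgn}s|\le\theta\ \text{ for }|s|\ge\theta.$$

It conserves $H'=\sum_i\int_0^{Z_i}y_i$, and $H'\to H_0$ locally uniformly as $\theta\to0$.

By the Arzelà–Ascoli theorem, solutions of approximations with $\theta\to0$ and convergent initial conditions have subsequences that converge uniformly on bounded time intervals. The limits solve (3), as one sees by taking weak limits of $y$. Hence these solutions converge to the solution of (3) on any compact time interval on which it is regular.

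Associate with $m$ the game

$$a_{ij}=4|m_i|J_{ij}m_j,\qquad c=-A(\tfrac12,\tfrac12,\tfrac12,\tfrac12)^T.\tag{4}$$

This is Matching Pennies on a path, with stakes $|m_im_{i+1}|$ and signs $e_i=\operatorname{sgn}m_i$.

**Lemma 4.** *Let $\rho$ be a signed permutation of the coordinates, of order $\ell$, that preserves (3) and $H_0$. Let $\delta,\kappa,\alpha>0$ and $\lambda\in\mathbb R$. Suppose that for every large $L$ there is a continuous map $S:[1-3\delta,1+3\delta]^2\to\mathbb R^4$ with the following properties.*

*(a) The function $H_0\circ S$ is constant. One coordinate of $S$ is identically zero, a second never vanishes, and the remaining two embed the square in the plane. The images of $S,\rho S,\dots,\rho^{\ell-1}S$, called the gates, are pairwise disjoint.*

*(b) Whenever $u,v,w\in[1-2\delta,1+2\delta]$ and an integer $N\ge1$ satisfy*

$$u+w=\kappa\big((\alpha N+\lambda)v-L\big),\tag{5}$$

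*a solution consisting of regular points leads from $S(u,v)$ to $\rho S(v,w)$ and meets no gate in between.*

*Then every sufficiently small conservative perturbation of (4) has a horseshoe in the open cube, for all choice maps. The permitted size of the perturbation does not depend on the choice maps.*

**Proof** *Step 1: two strips.* Let $Q=[1-\delta,1+\delta]^2$, with $v$ as the vertical coordinate. Solve (5) for $w=w_N(u,v)$ and set

$$B_N=\{(u,v):|u-1|\le\delta,\ |w_N(u,v)-1|\le2\delta\}.$$

On $B_N$ we have $v=L/(\alpha N+\lambda)+O(1/N)$. Fix a large $L$ and integers $N_0,N_1$ for which $L/(\alpha N_i+\lambda)$ is close to $1-\delta/2$ and $1+\delta/2$ respectively. The strips $B_{N_0}$ and $B_{N_1}$ are then disjoint and lie in $\{|v-1|<\delta\}$.

The function $w_N$ increases with $v$. So every crossing path has a subpath in each strip along which $w_N$ runs from $1-2\delta$ to $1+2\delta$.

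*Step 2: gates for an approximation.* Let $\theta$ be small. On each gate, adjust the nonvanishing coordinate from (a) so that $H'$ takes the value $H_0\circ S$. The derivative of $H'$ in this coordinate is close to a nonzero constant. Thus the adjustment is locally unique, continuous and uniformly small. The adjusted gates remain disjoint. Each gives coordinates $(u,v)$ on a piece of the intersection of its hyperplane with the level set of $H'$.

*Step 3: passage between gates.* Start on an adjusted gate with $(u,v)\in B_{N_i}$. By (b) and symmetry, the corresponding limit solution reaches the next gate at coordinates $(v,w_{N_i}(u,v))$.

Both endpoints are regular. Near them, the approximation crosses the relevant hyperplane at a speed bounded away from zero. The convergence noted above therefore shows that its trajectory reaches the next adjusted gate without meeting any gate in between. The passage time and the passage map are continuous. By compactness, the passage map converges uniformly on $B_{N_i}$ to $(u,v)\mapsto(v,w_{N_i}(u,v))$ as $\theta\to0$.

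Now take a subpath from Step 1. For small $\theta$, the first coordinate of its image stays in $(1-\delta,1+\delta)$. The second runs from below $1-\delta$ to above $1+\delta$. A further subpath therefore has a crossing image.

Compose the $\ell$ passage maps. Let $K_i$ consist of the points of $B_{N_i}$ whose intermediate images lie in $B_{N_0}$ and whose last image lies in $Q$. On $K_0\cup K_1$ the composition is the first return map to the first gate, and it satisfies Theorem 1. Hence there is $\theta>0$ such that every $\theta$-approximation has a horseshoe.

*Step 4: return to the game.* A conservative perturbation of (4) has the form $a'_{ij}=4|m_i|J'_{ij}m_j$ and $c'=-A'q'$. Here $J'$ is skew-symmetric and close to $J$, and each $q'_i$ is close to $\frac12$. For $R>0$, put $Z_i(t)=z_i(Rt)/(2R|m_i|)$ in (1). Then $\dot Z=J'y(Z)$, where

$$y_i(s)=2m_i\big(\phi_i(2R|m_i|s)-q_i'\big).$$

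Suppose that $\|J'-J\|\le\theta$ and $|m_i|\,|2q_i'-1|\le\theta/2$ for all $i$. Whatever the choice maps are, this system is a $\theta$-approximation for all large $R$. ∎

### 3.2 Z-Z-Z and Z-C-Z paths

**Theorem 5.** *Consider Matching Pennies on the z-z-z or z-c-z path, with middle stake strictly smaller than both other stakes. This game and all its sufficiently small conservative perturbations have a horseshoe in the open cube, for all choice maps.*

**Proof** Rescale time so that the stakes are $a,1,b$ with $a,b>1$. After relabeling strategies, which preserves the class of choice maps, the game is (4) with $m=(a,1,\epsilon,\epsilon b)$. Here $\epsilon=1$ for z-z-z and $\epsilon=-1$ for z-c-z.

Take $\rho Z=-Z$, $\delta=1/(100a)$ and

$$S(u,v)=\Big(\frac{u-v}2,\ \ \frac{u+v-a|u-v|}2,\ \ 0,\ \ \frac L2-\epsilon\frac{u+v}{2b}\Big).$$

The second and fourth coordinates are positive and $H_0\circ S=\epsilon bL/2$. The first two coordinates determine $(u,v)$. This gives (a).

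For (b), start at $S(u,v)$ and solve (3) with $y_3$ held equal to $1$. We check below that this value is admissible. The first two coordinates satisfy

$$\dot Z_1=\operatorname{sgn}Z_2,\qquad \dot Z_2=1-a\operatorname{sgn}Z_1,$$

so they move on the closed curve $|Z_2|+a|Z_1|-Z_1=v$. Thus $Z_1$ oscillates at unit speed between $-v/(a+1)$ and $v/(a-1)$, and it starts by increasing. Its period is $\alpha v$, where $\alpha=4a/(a^2-1)$. At time

$$T=\alpha Nv+\frac{2v}{a-1}-\frac{u-v}2-\frac{w-v}2$$

it equals $(w-v)/2$ and is decreasing. At that time $(Z_1,Z_2)$ agrees with the first two coordinates of $-S(v,w)$.

Choose

$$\kappa=\frac{2b}{b-\epsilon},\qquad \lambda=\frac{a+1}{a-1}+\frac\epsilon b.$$

Then (5) says exactly that $T=L-\epsilon(u+2v+w)/(2b)$. Since $\dot Z_4=-1$, we get

$$Z_4(T)=-\frac L2+\epsilon\frac{v+w}{2b}.$$

Also $\frac d{dt}(Z_1+Z_3)=\epsilon b\operatorname{sgn}Z_4$. The change in $Z_1+Z_3$ over $[0,T]$ is therefore

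$$\epsilon b\,(2Z_4(0)-T)=\frac{w-u}2.$$

This equals the change in $Z_1$. Hence $Z_3(T)=0$ and $Z(T)=-S(v,w)$.

Because $b>1$, the derivative $\epsilon\dot Z_3$ has the sign of $Z_4$. So $\epsilon Z_3$ first increases and then decreases, and it is positive on $(0,T)$. This shows that $y_3=1$ is admissible and that no gate is met in between.

Finally, neither $(Z_1,Z_2)$ nor $(Z_3,Z_4)$ ever equals $(0,0)$. Since $a,b>1$, all points of the solution are regular. Lemma 4 applies. ∎

### 3.3 C-Z-C path

Here the two middle agents form the fast pair.

**Theorem 6.** *Matching Pennies on the c-z-c path with stakes $2,4,2$, and all its sufficiently small conservative perturbations, have a horseshoe in the open cube, for all choice maps.*

**Proof** Take $m=(-1,2,2,-1)$. The map $\rho Z=(-Z_4,Z_3,-Z_2,Z_1)$ has order four and preserves (3) and $H_0$. Put $\delta=1/100$ and

$$S(u,v)=\Big(0,\ \ \frac{u+v}2-|u-v|,\ \ \frac{v-u}2,\ \ -L-u-v+|u-v|\Big).$$

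Then $H_0\circ S=-L$, the fourth coordinate is negative, and the middle two coordinates determine $(u,v)$. This gives (a).

For (b), start at $S(u,v)$ and hold $y_1=-1$ and $y_4=1$. Then

$$\dot Z_2=2\operatorname{sgn}Z_3+1,\qquad \dot Z_3=1-2\operatorname{sgn}Z_2,\qquad \tfrac d{dt}(Z_1+Z_3)=\tfrac d{dt}(Z_2+Z_4)=1.$$

The pair $(Z_2,Z_3)$ runs around the quadrilateral with successive vertices

$$p_1=(v,0),\quad p_2=(0,-v),\quad p_3=(-v/3,0),\quad p_4=(0,v/3).$$

The four sides take times $v$, $v/3$, $v/9$ and $v/3$, so the period is $16v/9$.

The motion starts at signed time $(v-u)/2$ before $p_1$. Stop it at signed time $(w-v)/2$ before $p_2$, after $N$ additional full turns. The elapsed time is

$$T=\Big(\frac{16N}9+2\Big)v-\frac{u+w}2.$$

With $\kappa=1$, $\alpha=16/9$ and $\lambda=2$, equation (5) says that $T=L+(u+w)/2$. From the quadrilateral we read off

$$Z_2(T)=\frac{w-v}2,\qquad Z_3(T)=-\frac{v+w}2+|v-w|.$$

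The equations for the two sums then give $Z_4(T)=0$ and $Z_1(T)=L+v+w-|v-w|$. Thus $Z(T)=\rho S(v,w)$.

It remains to show that $Z_1>0>Z_4$ on $(0,T)$. We have $\dot Z_1=2$ until the first visit to $p_2$, which occurs after time $0.9$. From then on,

$$Z_1(t)=t+Z_3(0)-Z_3(t)\ge0.9-2\delta-v/3>0.$$

Likewise, $\dot Z_4=2$ after the last visit to $p_1$, which occurs before time $T-0.9$. Up to that visit,

$$Z_4(t)=-(T-t)+Z_2(T)-Z_2(t)\le-0.9+2\delta+v/3<0.$$

So the values of $y_1$ and $y_4$ are admissible, and no gate is met in between.

Along the solution $(Z_2,Z_3)\ne(0,0)$. Moreover, $Z_2\neq0$ when $Z_1=0$, and $Z_3\ne0$ when $Z_4=0$. All its points are therefore regular, and Lemma 4 applies. ∎

### 3.4 Z-Z-C and Z-C-C paths

**Theorem 7.** *Fix any choice maps. On each of the z-z-c and z-c-c paths there is a game which, together with all its sufficiently small conservative perturbations, has a horseshoe in the open cube.*

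**Proof** Number the agents so that agent 2 has friend 1 and foe 3. Agent 4 is either a foe of 3 (put $\beta=0$) or a friend of 1 (put $\beta=1$). In the coordinates (2), with $f_i$ short for $f_i(z_i)$, consider

$$\begin{aligned}\dot z_1&=f_2-\eta\beta f_4,&\qquad \dot z_2&=f_1-f_3,\\ \dot z_3&=f_2+\eta(1-\beta)f_4,& \dot z_4&=-\eta\big(\beta f_1+(1-\beta)f_3\big).\end{aligned}\tag{6}$$

We are free to choose $\zeta$, by taking $c=-Aq$. The function $H=-F_1+F_2+F_3+F_4$ is invariant. The difference $D=z_1-z_3$ satisfies $\dot D=-\eta f_4$. For $\eta\ne0$ the only equilibrium is the origin.

*Step 1: a homoclinic loop.* At $\eta=0$, the variables $D$ and $z_4$ are constant. The pair $(z_1,z_2)$ is a planar Hamiltonian system with energy $F_2(z_2)+U(z_1,D)$, where

$$U(s,D)=F_3(s-D)-F_1(s).$$

Take $q_1=q_2=q_4=\frac12$, and choose $\gamma>0$ with $f_1'>\gamma$ on $[0,1]$.

There are arbitrarily negative $\zeta_3$ for which $f_3(s)\le\gamma s$ on $[0,1]$. Indeed, let $\zeta_3$ maximize $\phi_3(s)-\gamma s$ on $[-B,-B+2]$. For large $B$ the maximizer lies in $[-B,-B+1]$, and the inequality follows.

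For such $\zeta_3$, the function $U(\cdot,0)$ has a nondegenerate maximum at $0$ and decreases on $(0,1]$. For $s\ge1$, once $q_3\le\frac18$, its derivative $f_3-f_1$ satisfies

- $f_3-f_1\le-\gamma/2$ while $\phi_3(\zeta_3+s)\le\gamma/2$;
- $f_3-f_1\ge1/4$ once $\phi_3(\zeta_3+s)\ge7/8$;
- $f_3-f_1\le1$ in between.

The first range becomes arbitrarily long as $\zeta_3\to-\infty$, while the intermediate range has fixed length. So we can fix $\zeta_3$ such that $U(\cdot,0)$ has a first positive zero, with positive derivative there.

These properties persist for small $|D|$. There is a nondegenerate maximum at a point $s_0(D)$, with value $V(D)$. To its right, $U(\cdot,D)$ first returns to this value at a point $s_1(D)$, with positive derivative. The function $F_2$ is strictly convex and tends to infinity in both directions. Hence the saddle $(s_0(D),0)$ has a homoclinic orbit. It lies in $\{z_1>s_0(D)\}$ and crosses $\{z_2=0\}$ transversally at $z_1=s_1(D)$.

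*Step 2: a hyperbolic periodic orbit.* Put $\bar f(D)=f_1(s_0(D))=f_3(s_0(D)-D)$. Then $V'=-\bar f$ and $V(0)=V'(0)=0$. Implicit differentiation gives

$$V''(0)=\frac{f_1'(0)f_3'(0)}{f_1'(0)-f_3'(0)}>0.$$

So $\bar H(D,z_4)=V(D)+F_4(z_4)$ has a nondegenerate minimum at the origin.

The saddles over a small disc in the $(D,z_4)$-plane form a disc $M_0$ as in Theorem 3, and $H=\bar H$ on $M_0$. Fix $E>0$ so small that $\{\bar H=E\}$ is a regular closed curve well inside this disc.

For small $\eta\neq0$, the set $C_\eta=M_\eta\cap\{H=E\}$ is an invariant closed curve without equilibria. It is therefore a periodic orbit. By normal hyperbolicity it is hyperbolic within $\{H=E\}$. The nearby level curves in $M_\eta$ are invariant too, and asymptotic trajectories have equal energy. Hence the stable and unstable manifolds of $C_\eta$ are the intersections of $W^s(M_\eta)$ and $W^u(M_\eta)$ with $\{H=E\}$.

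*Step 3: splitting the loop.* Let

$$h=H-\bar H=F_2(z_2)+U(z_1,D)-V(D).$$

It vanishes on the unperturbed loops, and $dh=0$ on $M_0$. From (6),

$$\dot h=\eta f_4(z_4)\,\Gamma,\qquad \Gamma=\beta f_1(z_1)+(1-\beta)f_3(z_1-D)-\bar f(D).\tag{7}$$

Since $f_1$ and $f_3$ are increasing, $\Gamma>0$ along every loop. Also $\Gamma$ decays exponentially at both ends of a loop.

Use $(D,z_4,h)$ as coordinates on the section $\Sigma=\{z_2=0,\ z_1\text{ near }s_1(D)\}$. The first intersections of $W^u(M_\eta)$ and $W^s(M_\eta)$ with $\Sigma$ are graphs $h=h^u(D,z_4,\eta)$ and $h=h^s(D,z_4,\eta)$. Both functions vanish at $\eta=0$.

To find their first-order terms, parametrize the relevant compact part of $W^u(M_\eta)$ by a $C^3$ family of embeddings $\iota_\eta$ of the corresponding part of $W^u(M_0)$, with $\iota_0$ the inclusion. Then $h\circ\iota_\eta=\eta k+O(\eta^2)$ in $C^1$. The function $k$ vanishes on $M_0$, because $dh$ does.

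The vector field is tangent to $W^u(M_\eta)$. So the first-order part of (7) says that the derivative of $k$ along the unperturbed flow is $f_4\Gamma$. Integrate along the loop, with time zero on $\Sigma$, and treat $W^s$ in the same way:

$$\partial_\eta h^u\big|_{\eta=0}=f_4(z_4)\int_{-\infty}^0\Gamma\,dt,\qquad \partial_\eta h^s\big|_{\eta=0}=-f_4(z_4)\int_0^\infty\Gamma\,dt.$$

*Step 4: transversality.* On $\Sigma\cap\{H=E\}$, with coordinates $(D,z_4)$, the invariant manifolds of $C_\eta$ are the curves $\bar H+h^u=E$ and $\bar H+h^s=E$. They meet where

$$\bar H+h^u=E,\qquad (h^u-h^s)/\eta=0.$$

At $\eta=0$ these equations become

$$V(D)+F_4(z_4)=E,\qquad f_4(z_4)\,I(D)=0,\qquad\text{where } I(D)=\int_{-\infty}^\infty\Gamma\,dt>0.$$

Take $z_4=0$ and $D$ with $V(D)=E$. The Jacobian determinant there is $V'(D)f_4'(0)I(D)\ne0$. By the implicit function theorem, the two curves meet transversally for small $\eta\ne0$. Theorem 2 gives a horseshoe.

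Fix such an $\eta$. The matrix of (6) is invertible, so a small conservative perturbation has a nearby equilibrium and a nearby invariant function. The level $E$ is regular. The flow on the relevant compact part of this level thus changes by a $C^1$-small perturbation, and Theorem 2 still applies. ∎

## 4 Global Analysis of Arbitrary Networks

### 4.1 Stars, triangles and networks of friends

The next lemma covers the z-z-c triangle. The optional fourth agent is used in Section 5.2.

**Lemma 8.** *Let $G$ be a triangle on agents $0,1,2$, possibly with one more agent $3$ attached only to $0$. Suppose that $1$ and $2$ are friends, that $\sigma_{01}=\sigma_{02}$, and that all edges are active. Then every recurrent trajectory in the open cube is stationary.*

**Proof** Write $a=a_{10}$, $b=a_{20}$, $k=a_{12}$ and $\sigma=\sigma_{01}$. After relabeling strategies we may assume $a,b>0$. The determinant of $A$ is $2\sigma abk$ for the triangle and $\pm a_{03}^2k^2$ with the fourth agent. So $q=-A^{-1}c$ exists, and $\frac d{dt}A^{-1}z=x-q$. If some $q_i\notin(0,1)$, then a coordinate of $A^{-1}z$ is strictly monotone and nothing is recurrent.

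Otherwise use the coordinates (2). Put

$$H=F_1+F_2-\sigma F_0+\sigma\sigma_{03}F_3,\qquad u=bz_1-az_2,\qquad Y_1=af_1,\qquad Y_2=bf_2,$$

omitting $F_3$ if agent 3 is absent. Direct differentiation gives $\dot H=2kf_1f_2$ and $\dot u=k(Y_2-Y_1)$. Define

$$g(u)=\operatorname{sgn}(u)\min\big\{a|f_1(u/b)|,\ b|f_2(-u/a)|\big\},\qquad W=\frac{ab}2H-\int_0^ug.$$

Then $\dot W=k\Delta$, where $\Delta=Y_1Y_2+g(u)(Y_1-Y_2)$.

We claim that $\Delta>0$ unless $z_1=z_2=0$. This is clear when $u=0$. For $u>0$ we have $g>0$, and there are three cases.

- If $z_2\ge0$, then $z_1\ge u/b$, so $Y_1\ge g$. Hence $\Delta=Y_2(Y_1-g)+gY_1>0$.
- If $z_1\le0$, then $z_2\le-u/a$, so $|Y_2|\ge g$. Hence $\Delta=|Y_1|(|Y_2|-g)+g|Y_2|>0$.
- If $z_1>0>z_2$, then $z_1<u/b$ and $z_2>-u/a$, so $g\ge\min\{Y_1,|Y_2|\}$. Hence $\Delta=g(Y_1+|Y_2|)-Y_1|Y_2|>0$.

The case $u<0$ follows by reversing all signs.

Thus $W$ is monotone, and so it is constant on a recurrent trajectory. On that trajectory $z_1=z_2=0$. The equation for $z_1$ forces $z_0=0$, and then $\dot z_3=0$. ∎

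**Proposition 9.** *Consider a friend-or-foe game in which $A$ is symmetric, or $\operatorname{rank}A\le2$, or $n\le3$. For all choice maps, every recurrent trajectory in the closed cube is stationary or periodic.*

**Proof** Each hypothesis passes to principal submatrices, so it suffices to treat the open cube.

If $A$ is symmetric, then $\frac12x^TAx+c^Tx$ has derivative $\sum_i\phi_i'(z_i)\dot z_i^2$. Recurrent trajectories are therefore stationary.

Suppose that $\operatorname{rank}A\le2$ and $z(t_k)\to z(0)$ with $t_k\to\infty$. Averaging (1) over $[0,t_k]$ shows that $c$ lies in the range of $A$. The affine space $z(0)+\operatorname{range}A$ is then invariant and has dimension at most two. So the trajectory is stationary or periodic.

The remaining case has $n=3$ and

$$\det A=a_{12}a_{23}a_{31}(1+\sigma_{12}\sigma_{23}\sigma_{31})\ne0.$$

All edges are then active, and the number of foe edges is zero or two. Lemma 8 applies. ∎

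### 4.2 The classification

**Theorem 10.** *Let $G$ be a connected signed graph, and fix any choice maps.*

*(i) Suppose that $G$ has no foe edge, or is a star, or is a triangle. Then in every game on $G$ each recurrent trajectory is stationary or periodic, and the topological entropy is zero.*

*(ii) Otherwise some game on $G$, possibly with inactive edges, has a horseshoe in the open cube.*

*(iii) In case (ii), suppose also that $G$ is conservative or has no cycle of length three or four. Then every game in a nonempty open set of games on $G$ has a horseshoe inside a four-dimensional face that attracts all fully mixed trajectories. If all edges are foe edges, this open set can be chosen independently of the choice maps.*

**Proof** Without foe edges $A$ is symmetric, and on a star it has rank at most two. So (i) follows from Proposition 9.

In case (ii), $G$ has at least four vertices. Let $ij$ be a foe edge. We claim that it lies on a path with four vertices.

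If some edge is disjoint from $\{i,j\}$, then by connectedness some such edge has an endpoint adjacent to $i$ or $j$. This gives the path. Otherwise every edge meets $\{i,j\}$. Since $G$ is not a star, both $i$ and $j$ have further neighbors. There are at least two further vertices, so these neighbors can be chosen distinct. This proves the claim.

Put on the path a game from Theorem 5, 6 or 7. Make all other edges inactive, and set $c_l=0$ for the other agents. They can remain at any fully mixed strategies, which proves (ii).

For (iii), set $c_l=1$ for the other agents instead. In every nearby game, strategy $1$ is strictly dominant for them. The face on which they play it is invariant and attracts all fully mixed trajectories.

Under either hypothesis, the four vertices of the path induce a conservative graph. The game on this face is therefore a small conservative perturbation of the path game, and it has a horseshoe. If all edges are foe edges, then Theorem 5 is the one used, and it does not depend on the choice maps. ∎

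## 5 Discussion of Results

### 5.1 What the horseshoes describe

The integer $N$ in Lemma 4 counts the turns of the fast pair between two successive gates. In each round of the slow pair, this count at the first passage can be chosen freely from two values. Every infinite sequence of choices is realized by a trajectory.

For zero-sum networks the change from three agents to four is abrupt. With three agents and a fully mixed equilibrium, all interior replicator trajectories are stationary or periodic (Nagarajan et al., 2018). With four, an open set of games is chaotic under every dynamic of the form (1).

### 5.2 Limits of the robustness statement

Part (iii) of Theorem 10 needs some hypothesis on $G$. Take a triangle of friends and attach a foe to one of them. By part (ii), this graph carries a chaotic game. Yet if all four edges are active, Lemma 8 and Proposition 9 show that the entropy is zero.

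The use of a face cannot be avoided in general either. On a tree without a perfect matching, $A$ is singular. For almost every $c$ we then have $c\notin\operatorname{range}A$, so the open cube contains no recurrent point.

We make no claim that the chaotic trajectories have positive volume.

### 5.3 Related Work

The model, the invariant function and the planar reduction for triangles of rank two come from Nagarajan et al. (2018). Conservation laws for network zero-sum games appear in Piliouras and Shamma (2014), and their Hamiltonian structure in Bailey and Piliouras (2019). Nagarajan et al. (2020) exclude chaos in networks whose structure reduces the dimension. Czechowski and Piliouras (2022) exclude it in binary games where each agent is influenced by at most one other agent.

Sato et al. (2002) and Griffin et al. (2020) observe chaos numerically with three strategies per agent. Peixe and Rodrigues (2022) find strange attractors for three binary populations that also interact with themselves, which our agents do not. Closest to Theorem 5 are two results on conservative systems. Duarte et al. (1998) prove non-integrability of a four-species Lotka–Volterra chain, the analogue of the z-z-z path with exponentials in place of choice maps. Alishah et al. (2021) use piecewise linear asymptotic return maps to find chaos in a particular Hamiltonian polymatrix replicator. Neither work classifies signed graphs or treats general regularizers.

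The mechanism of Sections 3.1–3.3 draws on the dithering of fictitious play studied by van Strien and Sparrow (2011), and on the linked twist maps of Pireddu and Zanolin (2008). Section 3.4 uses Melnikov's method for slowly varying systems, as developed by Robinson (1983). Monotonicity of the choice maps determines the sign of our Melnikov integral, so the integral never has to be evaluated.

## 6 Conclusion

For binary friend-or-foe games, the signed graph rules out chaos exactly when it contains none of five four-agent paths. The connected graphs that do so are the networks of friends, the stars and the triangles. This gives a precise form to the special role of triangles proposed by Nagarajan, Mohamed and Piliouras. Two questions remain open here: which graphs outside Theorem 10(iii) carry an open set of chaotic games, and when chaos occupies a positive volume of initial conditions.
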